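# Weights which respect support and the limits of conditional sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machado and Firer proposed to reach, and to approximate, the weights on $\mathbb F_q^n$ which respect support by conditional sums of poset and combinatorial weights. In this work we estimate how many conditions this takes when the number of summands is unrestricted. Up to decoding equivalence, $2^n-2$ conditions always suffice. For $n\ge7$ we construct a weight which needs $2^{n-7}$, and which the two explicit operations of Machado and Firer do not reach at all. Next we consider approximation with $m$ conditions. For integer-valued metrics which respect support and give weight one to every single error, the worst-case distortion is $R=n^{1/(2m+3)}$, up to a factor $O(\sqrt{\log 2R})$. Finally, without the restriction on single errors and for $m<n$, it is $\Theta(\sqrt{n/(m+1)})$. Labeled-poset-block weights are allowed as summands throughout, but only the last upper bound uses them.

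## I. Introduction

A weight on $\mathbb F_q^n$ determines a nearest-neighbor decoder. If the weight is to measure errors, it should *respect support*: corrupting further coordinates never lowers it. Machado and Firer [1] call such weights S-weights. The two main families of examples are the poset weights of Brualdi, Graves and Lawrence [2] and the combinatorial weights of Gabidulin [3]; see the survey [4].

To pass from these families to general S-weights, [1] introduces the *conditional sum* $g_1\oplus_Cg_2$. It adds $g_2$ to $g_1$ only on the vectors which satisfy a support-respecting condition $C$. Theorem 2 of [1] states, without proof and without specifying the admissible conditions, that finite conditional sums of poset and combinatorial weights reach every S-weight. The long-term goal set there is an approximation theory in which these sums play the role of polynomials.

A condition is an arbitrary monotone Boolean function of the support, so it can be as unstructured as the weight we wish to describe. We therefore measure a representation by its number of distinct conditions. Conditions are needed already in length three.

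**Example 1.** On $\mathbb F_q^3$, let $f=\min\{\mathrm{wt}_H,2\}$, where $\mathrm{wt}_H$ is the Hamming weight. If an ordinary sum orders the vectors as $f$ does, each summand takes a single value on the vectors with $\mathrm{wt}_H\ge2$. No poset weight does this, and the only combinatorial weight which does is the weight $\chi$ equal to $1$ on all nonzero vectors. So $f$ is not decoding-equivalent to an ordinary sum of poset and combinatorial weights. On the other hand, $f=\chi\oplus_C\chi$ for the condition $\mathrm{wt}_H\ge2$.

The weight of Example 1 is a *unit weight*: an integer-valued S-weight which satisfies the triangle inequality and gives weight one to every single error. Proposition 1 of [1] would imply that every unit weight is combinatorial. The example shows that this is not so, and we shall see that the failure is polynomially large, even for sums.

The aim of this work is to determine how far the program of [1] can go. Table I collects the results, which hold for every $q$. The *distortion* is the multiplicative error after the best rescaling, and $R=n^{1/(2m+3)}$. The summands may be any combinatorial or labeled-poset-block weights, in any number and with any bracketing.

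| Target weights | Worst-case quantity | At least | At most |
|---|---|---|---|
| All S-weights, $n\ge7$ | conditions for decoding equivalence | $2^{n-7}$ | $2^n-2$ |
| Unit weights | distortion with $m$ conditions | $R/(96\sqrt{\log_2 2R})$ | $48R$ |
| Metric S-weights, $m<n$ | distortion with $m$ conditions | $\frac14\sqrt{n/(m+1)}$ | $110\sqrt{n/(m+1)}$ |

*Table I. What conditional sums can achieve.*

We know of no earlier quantitative result on conditional sums. The closest work concerns monotone subadditive set functions. Building on Goemans et al. [5], Badanidiyuru et al. [6] and Balcan et al. [7] showed that such functions have succinct approximations within $\sqrt n$, up to logarithmic factors, and that this exponent is optimal. Devanur et al. [8] studied approximation by coverage functions, a class which contains the poset weights. Up to logarithmic factors, the case $m=0$ of the last row follows from the methods of these papers. The new content of that row is the dependence on $m$.

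The second row needs more. As in Balcan and Harvey [9] and in [6], [7], our example declares nearly disjoint sets to be heavy or light at random. Their arguments exclude approximations with short descriptions, but there are doubly exponentially many combinatorial weights. Indeed, by our upper bound, their sums lower the exponent from $1/2$ to $1/3$ on unit weights. Our lower bound limits the total coefficient of the combinatorial summands, and then cuts their basic sets into small pieces.

In Section II we fix the definitions and show how to neutralize $m$ conditions. Sections III, IV and V prove the three rows of Table I.

## II. Operating with a bounded number of conditions

### A. Weights and conditional sums

A weight which respects support depends only on the support. We regard it as a function on the subsets of $[n]=\{1,\dots,n\}$.

**Definition 1.** An *S-weight* is a nondecreasing function $f:2^{[n]}\to\mathbb Z_{\ge0}$ which vanishes exactly at $\emptyset$. It is *metric* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$; this is the triangle inequality. It is a *unit weight* if it is metric and $f(\{i\})=1$ for every $i$. Two S-weights are *equivalent*, written $f\sim g$, if $f(S)<f(T)\iff g(S)<g(T)$ for all $S,T$.

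In the language of [1], unit weights are the metric weights whose Hamming cube has all its edge labels $\delta$ in $\{0,1\}$. In particular, they are in standard form.

For a covering $\mathcal F$ of $[n]$, the *combinatorial weight* $c_{\mathcal F}(S)$ is the least number of members of $\mathcal F$ needed to cover $S$. It is a unit weight.

For $X\subseteq[n]$, let $\chi_X(S)$ be $1$ if $S$ meets $X$ and $0$ otherwise. Given a poset $P$, a block map $\pi:[n]\to P$ and positive integer labels $L$, the *labeled-poset-block weight* of [1] is
$$w=\sum_{a\in P}L(a)\chi_{X_a},\qquad X_a=\{i:a\preceq\pi(i)\}.\tag{1}$$
Poset, poset-block and digraph weights are special cases. We call a weight *basic* if it is combinatorial or of the form (1). Note that $\chi_{[n]}$ is combinatorial.

A *condition* is a family $C\subseteq2^{[n]}$ closed under taking supersets, and
$$g_1\oplus_Cg_2=g_1+1_C\,g_2.$$
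The two explicit operations of [1] are the *$k$-sum*, where $C=\{S:g_1(S)\ge k\}$, and the *$(H,k)$-sum*, where $C=\{S:|S|\ge k\}$. For $k\le1$, both are the ordinary sum.

**Definition 2.** A weight $g$ belongs to $\Sigma_m$ if there are conditions $C_1,\dots,C_m$ such that $g$ is obtained from basic weights by finitely many applications of $+,\oplus_{C_1},\dots,\oplus_{C_m}$, with any bracketing.

By induction on the expression, every $g\in\Sigma_m$ can be written as
$$g=\sum_i1_{U_i}w_i,\tag{2}$$
where each $w_i$ is basic and each $U_i$ is an intersection of some of $C_1,\dots,C_m$. The empty intersection is $2^{[n]}$.

### B. Distortion

**Definition 3.** Let $f$ and $g$ be real functions on $2^{[n]}$ which vanish at $\emptyset$ and are positive elsewhere. The *distortion* $\operatorname{dist}(f,g)$ is the least $D$ such that $f/D\le\alpha g\le f$ for some $\alpha>0$. We put
$$D_m(f)=\inf_{g\in\Sigma_m}\operatorname{dist}(f,g).$$
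The supremum of $D_m(f)$ over the metric S-weights on $[n]$ is denoted by $\Delta_m(n)$, and the supremum over the unit weights by $\Delta^1_m(n)$.

If $\operatorname{dist}(f,g)=D$, then decoding with $g$ returns, for every code, a codeword whose $f$-distance to the received word is within a factor $D$ of the optimum. Distortion depends on the values of $f$, and not only on its equivalence class.

The first lemma allows real coefficients in upper bounds.

**Lemma 1.** *Let $h=\sum_i\lambda_i1_{U_i}w_i$ be a finite sum with real $\lambda_i>0$. Suppose that each $w_i$ is combinatorial or of the form $\chi_X$, and that each $U_i$ is $2^{[n]}$ or one of $m$ given conditions. If $h$ is positive on nonempty sets, then $D_m(f)\le\operatorname{dist}(f,h)$ for every S-weight $f$.*

*Proof.* Fix an integer $N\geq 1$ and start from $\chi_{[n]}$. If $w_i$ is combinatorial, add $\lceil N\lambda_i\rceil$ copies of it under the condition $U_i$. If $w_i=\chi_X$ with $X\ne\emptyset,[n]$, add under $U_i$ the two-block weight $\lceil N\lambda_i\rceil\chi_X+\chi_{[n]\setminus X}$. The resulting $g_N\in\Sigma_m$ satisfy $g_N/N\to h$. Distortion is continuous and invariant under scaling, so the claim follows. ∎

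The second lemma reduces lower bounds to ordinary sums.

**Lemma 2.** *Let $f$ be an S-weight, $g\in\Sigma_m$ and $D=\operatorname{dist}(f,g)$. Let $\emptyset\ne W_0\subseteq\dots\subseteq W_{m+1}\subseteq[n]$. There are $j\in[m+1]$ and a nonnegative combination*
$$h=\sum_c\lambda_c\,c+\sum_X\mu_X\chi_X,$$
*with $c$ ranging over the combinatorial weights, such that $\sum_c\lambda_c\le f(W_{j-1})$ and*
$$f(S)/D-f(W_{j-1})\le h(S)\le f(W_{j-1}\cup S)\qquad\text{for all }S\subseteq W_j.\tag{3}$$

*Proof.* Choose $\alpha$ with $f/D\le\alpha g\le f$. Each condition changes its truth value at most once along the chain, which has $m+1$ steps. So, for some $j$, every condition is constant on the interval $\{S:W\subseteq S\subseteq W_j\}$, where $W=W_{j-1}$.

In the notation of (2), let $h$ be the sum of the $\alpha w_i$ with $W\in U_i$. Then $h=\alpha g$ on that interval. By (1), $h$ has the stated form, so it is nondecreasing and subadditive. Since $c(W)\ge1$, we have $\sum_c\lambda_c\le h(W)\le f(W)$. For $S\subseteq W_j$,
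$$h(S)\le h(W\cup S)\le f(W\cup S),\qquad f(S)/D\le h(W\cup S)\le f(W)+h(S).\qquad∎$$

## III. Decoding equivalence

We construct a weight with $\Omega(2^n)$ values whose ties make the basic weights useless. We use the following theorem of Felsner and Trotter [10] on *$\alpha$-sequences*. For $p\ge3$ and $t=2^{p-2}+\lfloor(p-1)/2\rfloor$, there are subsets $E_1,\dots,E_t$ of $[p]$ such that
$$E_j\not\subseteq E_{i-1}\cup E_i\qquad\text{whenever }1<i<j\le t.\tag{4}$$

Let $n\ge7$, $p=n-4$ and $N=2^{n-7}$, so that $t\ge2N+1$. Call the four remaining coordinates $y,z_0,z_1,z_2$. Put
$$A_i=E_i\cup\{z_{i\bmod3}\}\quad(1\le i\le 2N+1),\qquad B_i=A_{i-1}\cup A_i\quad(2\le i\le2N+1),$$
and $B_{2N+2}=[n]$. For $S\ne\emptyset$, define
$$\rho(S)=\min\{i\ge2:S\subseteq B_i\},\qquad f_*(S)=\lfloor\rho(S)/2\rfloor,$$
and let $f_*(\emptyset)=0$. This is an S-weight.

By (4), $\rho(A_i)=\rho(B_i)=i$ for $2\le i\le2N+1$. A set which contains $y$, or all of $z_0,z_1,z_2$, has weight $N+1$. So $f_*$ takes all the values $1,\dots,N+1$.

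We say that a function $g$ is *compatible* if $g(S)=g(T)$ whenever $S\subseteq T$ and $f_*(S)=f_*(T)$. Every weight equivalent to $f_*$ is compatible. If a sum of nondecreasing functions is compatible, then so is each summand.

**Lemma 3.** *Let $w$ be a basic weight and $U$ a condition. If $g=1_Uw$ is compatible, then $g=\lambda1_{\{f_*\ge\ell\}}$ for some $\lambda\ge0$ and $\ell\in[N+1]$.*

*Proof.* For $S\ne\emptyset$, compatibility gives $g(S)=g(B_{\rho(S)})$. For $\ell\le N$, the set $A_{2\ell}$ lies in both $B_{2\ell}$ and $B_{2\ell+1}$, and $f_*=\ell$ on all three sets. Hence
$$g(B_{2\ell})=g(A_{2\ell})=g(B_{2\ell+1}).\tag{5}$$
It follows that $g=\phi\circ f_*$ on nonempty sets, for some function $\phi$ on $[N+1]$. This function is nondecreasing, because $A_{2\ell+1}\subseteq B_{2\ell+2}$.

Suppose that $g\ne0$, and let $\ell$ be the least index with $\phi(\ell)>0$. Then $g=w$ on $\{f_*\ge\ell\}$. It remains to prove that $\phi(N+1)\le\phi(\ell)$, and we may assume that $\ell\le N$.

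If $w$ is combinatorial, then $\phi(N+1)=w(\{y\})=1\le\phi(\ell)$.

If $w$ has the form (1), then (5) shows that every $X_a$ which meets $B_{2\ell}\cup B_{2\ell+1}$ also meets $A_{2\ell}$. This union contains $z_0,z_1,z_2$, so
$$\phi(N+1)=w(B_{2\ell}\cup B_{2\ell+1})=w(A_{2\ell})=\phi(\ell).\qquad∎$$

**Theorem 1.** *Every S-weight on $[n]$ is equivalent to a conditional sum of combinatorial weights with at most $2^n-2$ conditions. For $n\ge7$, the weight $f_*$ has the following properties.*

1. *If $g\in\Sigma_m$ and $g\sim f_*$, then $m\ge2^{n-7}$.*
2. *No weight obtained from basic weights by $k$-sums and $(H,k)$-sums is equivalent to $f_*$.*

*Proof.* If the positive values of $f$ are $v_1<\dots<v_r$, then $r\le2^n-1$ and
$$f\sim\chi_{[n]}+\sum_{l=2}^r1_{\{f\ge v_l\}}\chi_{[n]}.$$

1) Write $g$ as in (2). Each term is compatible, so it has the form given by Lemma 3. Let $2\le\ell\le N+1$. Since $g$ distinguishes the levels $\ell-1$ and $\ell$ of $f_*$, some term $1_{U_i}w_i$ is a positive multiple of $1_{\{f_*\ge\ell\}}$. The nonempty members of $U_i$ are then exactly the sets with $f_*\ge\ell$.

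Hence one of the $m$ conditions, say $C^{(\ell)}$, contains $\{f_*\ge\ell\}$ and misses a set with $f_*=\ell-1$. If $\ell<\ell'$, then $C^{(\ell)}$ contains every set with $f_*=\ell'-1$, and $C^{(\ell')}$ does not. So these $N$ conditions are distinct.

2) We show by induction that every compatible weight obtained in this way is constant on nonempty sets. For basic weights this follows from Lemma 3 with $U=2^{[n]}$.

Let $g=g_1+1_Cg_2$ be compatible. Both summands are compatible, so $g_1$ is constant on nonempty sets. If $\{y\}\notin C$, then $1_Cg_2$ vanishes at $\{y\}$, hence at $[n]$, hence everywhere. If $\{y\}\in C$, then $C$ contains every nonempty set, because it is $\{g_1\ge k\}$ or $\{|S|\ge k\}$. In this case $g_2$ is compatible, and therefore constant on nonempty sets.

This completes the induction. Since $f_*$ has at least two positive values, the claim follows. ∎

Thus Theorem 2 of [1] is true, up to equivalence, when arbitrary conditions are admitted, and false when only the two explicit operations are. In the first reading, listing the level sets of the weight is optimal in the worst case, up to a constant factor.

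## IV. Approximating unit weights

### A. The lower bound

We begin with two families of sets which are far from each other, but which basic weights hardly distinguish on average. Below, $A$ and $B$ are uniformly distributed on $\mathcal A$ and $\mathcal B$.

**Lemma 4.** *Let $Q\ge3$ and $r\ge1$ be integers. Put $\Lambda=\lceil30\log_2Q\rceil$, $s=\Lambda r$ and $t=Qs$, and let $V\subseteq[n]$ have $Qt$ elements. There are nonempty families $\mathcal A,\mathcal B$ of $t$-subsets of $V$ such that:*

1. *$|A\cap B|<3s$ for all $A\in\mathcal A$ and $B\in\mathcal B$;*
2. *$\mathbb E\,c(B)\le\mathbb E\,c(A)+2t/r$ for every combinatorial weight $c$ on $[n]$;*
3. *$\mathbb E\,\chi_X(B)\le\mathbb E\,\chi_X(A)+\chi_X(V)/t$ for every $X\subseteq[n]$.*

*Proof.* Identify $V$ with $[t]\times[Q]$, and a word in $[Q]^t$ with its graph. Let $Z$ be the number of agreements between a uniformly random word and a fixed one. Then
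$$\Pr(Z\ge3s)\le8^{-s}\,\mathbb E\,2^Z=8^{-s}(1+1/Q)^t\le(e/8)^s\le2^{-s}.$$
The greedy Gilbert–Varshamov procedure therefore yields $N=2^s$ words, any two of which agree in fewer than $3s$ positions. Group them in pairs. Independently for each pair, put a uniformly chosen member in $\mathcal A$ and the other in $\mathcal B$. Property 1 always holds.

Given $c=c_{\mathcal F}$, consider the subsets of $V$ which have at most $r$ elements and lie in a member of $\mathcal F$. They cover $V$; let $c'$ be their combinatorial weight on $V$. We can split any $S\subseteq V$ into $c(S)$ disjoint parts $S_i$, each inside a member of $\mathcal F$, and cut $S_i$ into $\lceil|S_i|/r\rceil$ pieces of size at most $r$. Thus
$$c(S)\le c'(S)\le c(S)+|S|/r.\tag{6}$$

Let $M$ be the number of subsets of $V$ with at most $r$ elements. Then $M\ge|V|\ge3t$. Since $\Lambda\le31Q$,
$$M\le(e|V|/r)^r=(eQ^2\Lambda)^r\le Q^{10r},$$
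and hence $M^3\le2^{\Lambda r}=N$.

Call the functions $c'/t$ and $\chi_X$, with $X\subseteq V$, *tests*. There are at most $2^M+2^{|V|}\le2^{M+1}$ tests, and they take values in $[0,1]$ on $t$-sets. For a test $\tau$, the difference $\mathbb E\tau(B)-\mathbb E\tau(A)$ is an average of $N/2$ independent centered random variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $1/t$ with probability at most
$$\exp(-N/(4t^2))\le e^{-M}.$$
As $2^{M+1}e^{-M}<1$, some choice of $\mathcal A,\mathcal B$ makes all these differences at most $1/t$.

This gives property 3, which is trivial when $X$ misses $V$. By (6),
$$\mathbb E\,c(B)\le\mathbb E\,c'(B)\le\mathbb E\,c'(A)+1\le\mathbb E\,c(A)+t/r+1,$$
which gives property 2. ∎

We now stack $m+1$ such pairs of families at increasing scales.

**Proposition 1.** *Let $Q\ge3$ be an integer and $\Lambda=\lceil30\log_2Q\rceil$. If $n\ge2Q^{2m+3}\Lambda^{m+1}$, there is a unit weight $f$ on $[n]$ with $D_m(f)\ge Q/6$.*

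*Proof.* Put $t_0=1$ and, for $j\in[m+1]$,
$$r_j=Qt_{j-1},\qquad s_j=\Lambda r_j,\qquad t_j=Qs_j=(Q^2\Lambda)^j.$$
Choose disjoint sets $V_1,\dots,V_{m+1}\subseteq[n]$ with $|V_j|=Qt_j$. Their total size is less than $2Qt_{m+1}\le n$, so the set $W_0$ of remaining coordinates is nonempty. Let $W_j=W_{j-1}\cup V_j$, and let $\mathcal A_j,\mathcal B_j$ be given by Lemma 4 for $V_j$ and $r_j$. For $S\ne\emptyset$, define
$$f(S)=\max\Big\{1,\ \max_{B\in\mathcal B_1\cup\dots\cup\mathcal B_{m+1}}|S\cap B|\Big\}.$$
A maximum of nondecreasing subadditive functions is again one, so $f$ is a unit weight. We have $f(W_j)=t_j$ for $0\le j\le m+1$. For $A\in\mathcal A_j$ and $B\in\mathcal B_j$,
$$f(B)=t_j,\qquad f(W_{j-1}\cup A)\le\max\{t_{j-1},3s_j\}=3s_j.$$

Let $g\in\Sigma_m$ and $D=\operatorname{dist}(f,g)$, and take $j$ and $h$ from Lemma 2. Then $\sum_c\lambda_c\le t_{j-1}$ and $\sum_X\mu_X\chi_X(V_j)\le h(V_j)\le t_j$. Averaging over $\mathcal A_j$ and $\mathcal B_j$, we get from (3) and Lemma 4 that
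$$\frac{t_j}D-t_{j-1}\le\mathbb E\,h(B)\le\mathbb E\,h(A)+t_{j-1}\frac{2t_j}{r_j}+1\le3s_j+2s_j+1.$$
Since $t_{j-1}+1\le s_j$, this gives $t_j/D\le6s_j$, that is, $D\ge Q/6$. ∎

### B. The upper bound

We use one combinatorial weight for the largest values of $f$, and one average of combinatorial weights for each remaining range of values. The former comes from the next lemma.

**Lemma 5.** *Let $f$ be a metric S-weight, $E\subseteq[n]$ and $p>0$. There is $Y\subseteq E$ such that $f(Y)\le p|E|$ and $p\,|S\cap(E\setminus Y)|\le f(S)$ for every $S$.*

*Proof.* Take $Y\subseteq E$ maximal under inclusion subject to $f(Y)\le p|Y|$. For every nonempty $T\subseteq E\setminus Y$, we have $f(T)\ge f(Y\cup T)-f(Y)>p|T|$. ∎

The averages rely on the concentration of subadditive functions, which is known from the work of Talagrand [11]; see also [12]. We include a short proof of the form we need.

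**Lemma 6.** *Let $f$ be a unit weight and $u=f(S)$. Let $T$ contain each element of $S$ independently with probability $p\ge2/3$. Then $\Pr(f(T)\le u/4)\le2^{-u/2}$.*

*Proof.* By monotonicity we may take $p=2/3$. Let $\mathcal D_1,\mathcal D_2\subseteq2^S$ be closed under taking subsets, and let $d$ be a real number with $|S\setminus(T_1\cup T_2)|\ge d$ for all $T_i\in\mathcal D_i$. We claim that
$$\Pr(\mathcal D_1)\Pr(\mathcal D_2)\le4^{-d}.$$
The lemma follows on taking both families equal to $\{T\subseteq S:f(T)\le u/4\}$. Indeed, $u\le f(T_1)+f(T_2)+|S\setminus(T_1\cup T_2)|$, so $d=u/2$ is admissible.

We prove the claim by induction on $|S|$. It is trivial if one of the families is empty or if $S=\emptyset$. Otherwise, fix $v\in S$. Let $a_i>0$ be the probability of $\mathcal D_i$ given $v\notin T$, and let $a_ix_i$ be its probability given $v\in T$. Then $0\le x_i\le1$.

The induction hypothesis on $S\setminus\{v\}$ gives $a_1a_2\le4^{1-d}$ and $a_1a_2x_i\le4^{-d}$ for $i=1,2$. With $z=\max\{x_1,x_2,1/4\}$,
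$$\Pr(\mathcal D_1)\Pr(\mathcal D_2)=a_1a_2\frac{(1+2x_1)(1+2x_2)}9\le4^{-d}\frac{(1+2z)^2}{9z}\le4^{-d},$$
because $(1+2z)^2-9z=(4z-1)(z-1)\le0$. ∎

The next construction combines a ball of $f$ with a random coloring. Random assignments of this kind are used in [8] to approximate truncated additive functions.

**Proposition 2.** *Let $f$ be a unit weight and $s\ge k\ge1$ integers. There is a convex combination $a$ of combinatorial weights such that $a(S)\le1$ when $f(S)\le s$, and*
$$\tfrac18\min\{k,f(S)/s\}\le a(S)\le k\qquad\text{for every }S.$$

*Proof.* Color the coordinates independently and uniformly with $k$ colors. Let $\mathcal F$ consist of the color classes and of all sets $T$ with $f(T)\le s$. Put $a=\mathbb E\,c_{\mathcal F}$. The two upper bounds are immediate.

Let $S\ne\emptyset$ and $u=f(S)$. If $u<4s$, the lower bound follows from $a(S)\ge1$. Suppose that $u\ge4s$. For a set $I$ of at most $k/3$ colors, let $S^I$ consist of the elements of $S$ whose color is not in $I$. By Lemma 6,
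$$\Pr(f(S^I)\le u/4)\le2^{-u/2}\le2^{-2k}.$$
There are at most $2^k$ such sets $I$. So, with probability at least $1/2$, we have $f(S^I)>u/4$ for all of them.

On this event, consider a cover of $S$ by members of $\mathcal F$. Either it uses more than $k/3$ color classes, or its other members cover some $S^I$. In the second case there are more than $u/(4s)$ of them, by subadditivity. Hence $a(S)\ge\frac12\min\{k/3,u/(4s)\}$. ∎

**Theorem 2.** *Let $n\ge2$ and $m\ge0$. Put $R=n^{1/(2m+3)}$ and $\theta=(m+1)/(2m+3)<1/2$. Then*
$$\frac{R}{96\,(\log_22R)^{\theta}}\le\Delta^1_m(n)\le48R.$$
*The upper bound holds with combinatorial summands only.*

*Proof.* For the lower bound, let $x=R/(8(\log_22R)^\theta)$. We must show that $\Delta^1_m(n)\ge x/12$, which is trivial if $x<3$. Otherwise take $Q=\lfloor x\rfloor\ge x/2$. Then $\Lambda\le30\log_22R$, and
$$\big(2Q^{2m+3}\Lambda^{m+1}\big)^{1/(2m+3)}\le2^{1/3}\sqrt{30}\;x\,(\log_22R)^\theta<R.$$
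So Proposition 1 applies and gives $\Delta^1_m(n)\ge Q/6\ge x/12$.

For the upper bound, let $f$ be a unit weight and $k=\lceil R\rceil\ge2$. Take $Y$ from Lemma 5 with $E=[n]$ and $p=1/k$. Let $b$ be the combinatorial weight of the covering $\{Y\cup\{i\}:i\in[n]\}$. For $S\ne\emptyset$ we have $b(S)=\max\{1,|S\setminus Y|\}$ and $f(S)\le f(Y)+|S\setminus Y|$. Since $f(Y)\le n/k\le k^{2m+2}$,
$$f-k^{2m+2}\le b\le kf.\tag{7}$$
Let $a_j$ be given by Proposition 2 with $s=k^{2j+1}$, and put
$$h=b+\sum_{j=0}^mk^{2j+1}\,1_{\{f\ge k^{2j}\}}\,a_j.$$
The term $j=0$ needs no condition, so $h$ uses at most $m$ conditions.

Fix $S\ne\emptyset$, let $u=f(S)$, and let $J$ be the largest $j\le m$ with $k^{2j}\le u$. The terms with $j>J$ vanish. Those with $j<J$ add up to at most $\sum_{j<J}k^{2j+2}\le2u$. The term $J$ is at most $k^{2J+1}$ if $u\le k^{2J+1}$, and at most $k^{2J+2}$ otherwise. In both cases it is at most $ku$. With (7), this gives $h(S)\le(2k+2)u$.

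The term $J$ is also at least $\frac18\min\{k^{2J+2},u\}$. If $u\le k^{2J+2}$, we get $h(S)\ge u/8$. Otherwise $J=m$, and (7) gives
$$h(S)\ge\tfrac18\big(b(S)+k^{2m+2}\big)\ge u/8.$$
By Lemma 1, $D_m(f)\le16(k+1)\le48R$. ∎

**Remark 1.** For ordinary sums, Theorem 2 places the worst-case distortion between constant multiples of $(n/\log n)^{1/3}$ and $n^{1/3}$. It also shows that order $\log n$ conditions are necessary and sufficient for bounded distortion on all unit weights. We leave open the logarithmic factor between the two bounds.

## V. Approximating general metrics

When single errors may have very different weights, conditions help much less. We first treat a small set of coordinates without conditions. Up to a logarithmic factor, the next lemma also follows from the methods of [5]–[8].

**Lemma 7.** *Let $f$ be a metric S-weight, $K>0$, and $V\subseteq[n]$ with $|V|\le K^2$. There is a nonnegative combination $h$ of functions $\chi_X$ such that $f(S\cap V)\le h(S)\le4Kf(S\cap V)$ for every $S$.*

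*Proof.* Let $E_l=\{i\in V:2^l\le f(\{i\})<2^{l+1}\}$. For each nonempty $E_l$, take $Y_l$ from Lemma 5 with $p=2^lK/|E_l|$, and let $Z_l=E_l\setminus Y_l$. Put
$$h(S)=\sum_l2^l\big(K\chi_{E_l}(S)+2|S\cap Z_l|\big).$$
This has the required form, since $|S\cap Z_l|=\sum_{i\in Z_l}\chi_{\{i\}}(S)$.

We may assume that $S\subseteq V$. As $f(Y_l)\le2^lK$, the term $l$ is at least $f(S\cap E_l)$, and so $h(S)\ge f(S)$. In the other direction, $\sum_l2^l\chi_{E_l}(S)\le2f(S)$ and $2^l|S\cap Z_l|\le|E_l|f(S)/K$. Hence
$$h(S)\le(2K+2|V|/K)f(S)\le4Kf(S).\qquad∎$$

The lower bound below stacks copies of a standard grid example; compare [6], [13].

**Theorem 3.** *For $0\le m<n$,*
$$\frac14\sqrt{\frac n{m+1}}\le\Delta_m(n)\le110\sqrt{\frac n{m+1}}.$$

*Proof.* Write $x=\sqrt{n/(m+1)}\ge1$.

*Lower bound.* Let $k=\lfloor\sqrt{(n-1)/(m+1)}\rfloor$, so that $k+1\ge x$. We may assume that $k\ge3$, since otherwise $x/4<1$. Take disjoint $k\times k$ grids $V_1,\dots,V_{m+1}\subseteq[n]$. Let $W_0\ne\emptyset$ be the set of remaining coordinates, and let $W_j=W_{j-1}\cup V_j$. With $M=2k^2$, define for $S\ne\emptyset$
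$$f(S)=\max\Big\{1,\ \max_j\ \max_{B\text{ a row of }V_j}M^j|S\cap B|\Big\}.$$
This is a metric S-weight, and $f(W_{j-1})\le kM^{j-1}$.

Given $g\in\Sigma_m$, take $D$, $j$ and $h$ from Lemma 2. Let $B$ be a uniformly random row of $V_j$. Let $A$ consist of one uniformly random element from each row, chosen independently. Then $f(B)=kM^j$ and $f(W_{j-1}\cup A)=M^j$. If $X$ meets exactly $\nu$ rows of $V_j$, then
$$\mathbb E\chi_X(A)\ge1-e^{-\nu/k}\ge\frac\nu{2k}=\tfrac12\,\mathbb E\chi_X(B).$$
Also, $c(B)\le k$ for every combinatorial weight $c$. Therefore (3) gives
$$\frac{kM^j}D-kM^{j-1}\le\mathbb E\,h(B)\le k^2M^{j-1}+2\,\mathbb E\,h(A)\le k^2M^{j-1}+2M^j.$$
Since $k+k^2\le M$, we obtain $D\ge k/3\ge(k+1)/4\ge x/4$.

*Upper bound.* Let $f$ be a metric S-weight and $K=\lceil4x\rceil$, so that $4\le K\le5x$. For $j\ge0$, let
$$V_j=\{i:K^j\le f(\{i\})<K^{j+1}\},\qquad n_j=|V_j|.$$
Call $j$ *small* if $n_j\le K^2$, and *large* otherwise.

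For small $j$, take $h_j$ from Lemma 7 applied to $V_j$. If $J$ is the greatest index such that $V_J$ meets $S\neq\emptyset$, then $f(S)\ge K^J$ and
$$\sum_{j\text{ small}}f(S\cap V_j)\le3f(S)+\sum_{j\le J-3}K^{j+3}\le5f(S).$$
Hence $\sum_{j\text{ small}}h_j\le20Kf$.

Let $G$ be the union of the $V_j$ with $j$ large. Put
$$\mathcal T=\{\lfloor\log_Kf(S)\rfloor:\emptyset\ne S\subseteq G\},\qquad C_l=\{S:f(S\cap G)\ge K^l\},$$
and $h_G=\sum_{l\in\mathcal T}K^{l+1}1_{C_l}\chi_{[n]}$. Then $f(S\cap G)\le h_G(S)\le2Kf(S\cap G)$. By subadditivity, $h=h_G+\sum_{j\text{ small}}h_j$ satisfies
$$f\le h\le22Kf\le110xf.$$
By Lemma 1, it remains to show that $|\mathcal T|\le m$.

Let $l\in\mathcal T$. A set $S\subseteq G$ with $K^l\le f(S)<K^{l+1}$ meets only classes $V_j$ with $j\le l$ large, so
$$K^l\le\sum_{j\le l,\ j\text{ large}}n_jK^{j+1}.$$
Since $\sum_{j\le l}2^{-(l-j)-1}\le1$, some large $j\le l$ satisfies $n_jK^{j+1}\ge2^{-(l-j)-1}K^l$. This means that $(K/2)^{l-j}\le2Kn_j$. As $K\ge4$, it implies $l-j\le3+2\log_Kn_j$.

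Thus the number of values of $l$ attributed to a given large $j$ is at most
$$4+2\log_Kn_j=8+2\log_K(n_j/K^2)\le8n_j/K^2.$$
Summing over $j$, we get $|\mathcal T|\le8n/K^2\le(m+1)/2<m+1$. ∎
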